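\documentclass{amsart}
\usepackage{amssymb,amsmath}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spe}{Spec}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\eoe}{\null\hfill$\diamond$}

\title[Stationary points and fault points]{On matrices whose pseudospectra
have cubically many stationary points or fault points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Boulton and Lancaster divided the singular points of pseudospectral
boundaries into stationary points, essential fault points and regular fault
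points. We count such points over all levels together. For complex
$n\times n$ matrices, the largest possible numbers of isolated stationary
points, of isolated fault points and of isolated triple points of the fault
set are each of order $n^3$. The fault points which give the second lower
bound are essential, and the triple points which give the third are regular.
In particular, the resolvent norm can have $n^3/54-O(n^2)$ strict local
minima, while it never has more than $n^3/2$. The exponent is sharp in each
case. The best constants are not determined.
\end{abstract}

\maketitle

\section{Preliminaries}\label{s1}

This paper asks how many singular points the pseudospectral boundaries of a
matrix $A\in\C^{n\times n}$, $n\ge2$, can display as the level runs through
all positive values.

Write $z=x+iy$ and let $s_1(z)\ge\dots\ge s_n(z)$ be the singular values of
$z-A$. Then $\|(z-A)^{-1}\|=1/s_n(z)$, and the pseudospectrum at level
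$\delta>0$ is
\[
  \spe_\delta A=\{z\in\C : s_n(z)\le\delta\}.
\]
The set of \emph{fault points} is $\F_A=\{z: s_n(z)=s_{n-1}(z)\}$. When the
eigenvalues of $A$ are simple, this agrees with the set introduced in
\cite{blp} and studied in \cite{bl}. A \emph{triple point} is a point where
$s_n$ has multiplicity exactly three. A \emph{critical point} is a point
$z\notin\F_A\cup\spe A$ with $\nabla s_n(z)=0$. A critical point is called
\emph{stationary} if it lies on the boundary of a pseudospectrum. A fault,
triple or critical point is \emph{isolated} if it is isolated among the points
of the same kind. For stationary points we mean isolated among the critical
points.

Boulton and Lancaster \cite[Theorems 5 and 6]{bl} reduce the Schur form of $A$
to $\diag[B_1,\dots,B_l]$. For a matrix with simple eigenvalues these
\emph{blocks} are the unitarily irreducible summands. A fault point is
\emph{essential} if it belongs to some $\F_{B_i}$, and \emph{regular}
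otherwise.

Each single boundary has finitely many singular points \cite[Theorem 7]{blp}.
For a normal matrix $\F_A$ is a Voronoi diagram \cite[Corollary 7]{bl}, so it
has fewer than $2n$ vertices. A block of order three has at most one fault
point \cite[Theorem 11]{bl}, and \cite{bl} closes with the conjecture that the
essential fault points are always finite in number. Nothing below depends on
that conjecture, since we count isolated points.

Saddles of $s_n$ enter the study of the distance to matrices with a multiple
eigenvalue \cite{ab}. Examples of local minima of the resolvent norm appear
in \cite{dem}, \cite[\S3]{blp} and \cite{cgjk}. Fault points are analogous to
the nodes of three-dimensional spectrahedra, whose possible numbers were
determined for generic real symmetric pencils of orders four and five
\cite{orsv,bkk}. Those pencils need not come from a pseudospectral problem.
We know of no published superlinear lower bound for the quantities considered
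here.

We construct $n\times n$ matrices with simple eigenvalues of three kinds.
\begin{itemize}
\item[(a)] One block, no fault points, and at least $n^3/54-O(n^2)$ stationary
points, all isolated. The same lower bound holds for the strict local minima
of the resolvent norm (Theorem~\ref{stat}).
\item[(b)] One block, a finite fault set, and at least $n^3/54-O(n^2)$
essential fault points, each a corner of a pseudospectral boundary
(Theorem~\ref{ess}).
\item[(c)] Three blocks, no essential fault points, and at least
$n^3/162-O(n^2)$ isolated triple points, at each of which three fault curves
meet (Theorem~\ref{reg}).
\end{itemize}
Thus an extension of \cite[Theorem 11]{bl} to larger blocks must allow
cubically many points. Also, the linear complexity of the Voronoi diagram is
already lost for three blocks.

Section~\ref{s2} gives matching upper bounds $O(n^3)$, by standard arguments.
One boundary lies on a plane curve of degree $2n$, so no construction at a
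single level can give more than $O(n^2)$. Our method is to let one part of the
matrix, of order $2m$, carry the polynomials of degree $m$. We then use that
part $k$ times, at the cost of a bounded number of rows for each use, and each
use yields on the order of $m^2$ points. Section~\ref{s3} sets this up, and
Sections~\ref{s4} and~\ref{s5} contain the constructions.

\section{Upper bounds and generic matrices}\label{s2}

We have $(z-A)^*(z-A)=|z|^2I+L(x,y)$, where $L=A^*A-\bar zA-zA^*$ is hermitian
and affine in $(x,y)$. Hence
\[
  p(x,y,\omega)=\det(\omega I-L(x,y))
\]
is a real polynomial of degree $n$. Its roots in $\omega$ are real, and the
least one is $\omega_0(z)=s_n(z)^2-|z|^2$. We use Milnor's theorem \cite{mil}:
the common zero set in $\R^3$ of polynomials of degree at most $n$ has at most
$n(2n-1)^2$ connected components.

\begin{theorem}\label{upper}
For every $A\in\C^{n\times n}$, the numbers of isolated critical points, of
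isolated fault points and of isolated triple points are each at most
$n(2n-1)^2$. At most $n^3$ critical points are non-degenerate.
\end{theorem}

\begin{proof}
Over the complement of $\F_A$, the surface $p=0$ coincides locally with the
graph of $\omega_0$, and $\nabla s_n^2=2(x,y)-(p_x,p_y)/p_\omega$. An isolated
critical point therefore gives an isolated real solution of
\[
  p=p_x-2xp_\omega=p_y-2yp_\omega=0 .
\]
A non-degenerate one gives a solution with invertible Jacobian. The three
equations have degree at most $n$, so the theorems of Milnor and B\'ezout
apply. Likewise an isolated triple point gives an isolated real solution of
$p=p_\omega=p_{\omega\omega}=0$.

For fault points, let $\omega_1(z)$ be the least root of $p_\omega$. The
continuous function $g=\omega_1-\omega_0\ge0$ vanishes exactly on $\F_A$. Off
$\F_A$, both $\omega_0$ and $\omega_1$ are simple roots of their polynomials.
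Surround any finite collection of isolated fault points by disjoint closed
discs containing no other fault points. Choose $\kappa>0$ below the minimum of
$g$ on their boundaries. For each disc $D$ the set
\[
  \{(z,\omega_0(z)) : z\in D,\ g(z)=\kappa\}
\]
is non-empty and compact. By simplicity of the two roots, it is open in the
variety $p(x,y,\omega)=p_\omega(x,y,\omega+\kappa)=0$. So it contains a
component of this variety, and Milnor's theorem applies again.
\end{proof}

\begin{definition}
A matrix $A$ is \emph{generic} if its eigenvalues are simple,
$\F_A=\varnothing$, and its critical points are non-degenerate with distinct
values of $s_n$.
\end{definition}

\begin{lemma}\label{gen}
Almost every $A\in\C^{n\times n}$ is generic. Almost every complex symmetric
matrix has simple eigenvalues and a finite fault set. A matrix with simple
eigenvalues and a finite fault set has only one block.
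\end{lemma}

\begin{proof}
In both spaces the eigenvalues are simple off a proper algebraic subset. Let
$Z$ be the semialgebraic set of matrices whose least singular value is
multiple. In the singular value decomposition of a member of $Z$, the two
unitary factors can be multiplied by a common element of
$U(1)^{n-2}\times U(2)$. Hence
\[
  \dim_\R Z\le 2n^2+(n-1)-(n+2)=2n^2-3 .
\]
So $\{A:\F_A\ne\varnothing\}=\C I-Z$ has measure zero.

The symmetric matrices have real dimension $n^2+n$. The Takagi factorisation
$U\Sigma U^T$, with $O(2)$ acting on the repeated pair, shows that the
symmetric members of $Z$ have dimension at most $n^2+n-2$. The pairs $(z,A)$
with $A=A^T$ and $z-A\in Z$ thus form a semialgebraic set of dimension at most
$n^2+n$. Its fibre over almost every $A$ is finite.

Suppose that $Y$ is invertible with a simple least singular value $s$, and
that $Yv=su$ for the corresponding unit singular vectors. The function
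$\phi(Y)=u^*v$ is smooth, and $\nabla s_n=(\re\phi,-\im\phi)$ at $Y=z-A$. If
$\phi(Y)=0$, put $S=\zeta uv^*-\bar\zeta vu^*$ with $\zeta\in\C$. Then
$\phi(e^{-tS}Y)=u^*e^{tS}v$ has derivative $\zeta$ at $t=0$. So $0$ is a
regular value of $(z,A)\mapsto\phi(z-A)$. By the parametric form of Sard's
theorem, almost every $A$ has only non-degenerate critical points.

A non-degenerate critical point moves smoothly with $A$, and its value has
differential $\dot A\mapsto-\re(u^*\dot Av)$. Suppose that two such points
$z,z'$ have equal values and equal differentials. Then they share the vectors
$u,v$, so $(z-A)v=(z'-A)v$ and $z=z'$. Coincidences of values are therefore
confined to countably many smooth hypersurfaces.

Finally, let $A$ be unitarily similar to $\diag[B,B']$, where $B$ and $B'$
have disjoint spectra. The difference of the least singular values of $z-B$
and $z-B'$ takes both signs. Its zero set is then infinite, and it lies in
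$\F_A$.
\end{proof}

Call a closed disc a \emph{well} of a real function $f$ if $f$ is continuous
on the disc and is smaller at the centre than at every boundary point. A well
contains a local minimum in its interior, and it survives uniformly small
changes of $f$.

\begin{corollary}\label{morse}
Let $A$ be generic and let $M$ be the number of local minima of its resolvent
norm. Then $A$ has exactly $M+n-1$ stationary points, each a transversal
self-intersection of a boundary. The topological type of $\spe_\delta A$
changes at exactly $2M+n-1\le n^3$ values of $\delta>0$.

For arbitrary $A$, the resolvent norm has at most $n^3/2$ disjoint wells, and
so at most $n^3/2$ strict local minima.
\end{corollary}

\begin{proof}
For generic $A$, the function $s_n^2=|\det(z-A)|^2/(s_1\cdots s_{n-1})^2$ has
a non-degenerate minimum at each eigenvalue. It has no other local minima,
because the resolvent norm is subharmonic \cite[Theorem 2]{blp}. It is a
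proper Morse function on $\R^2$, with finitely many critical points by
Theorem~\ref{upper}. The plane has Euler characteristic $1$, so there are
$M+n-1$ saddles. These are the stationary points. The Euler characteristic of
$\spe_\delta A$ changes by $\pm1$ at each critical value, and the type is
constant in between. Theorem~\ref{upper} gives $2M+n-1\le n^3$.

For the last assertion, replace $A$ by a nearby generic matrix.
\end{proof}

\section{Triangular forms with a prescribed resolvent}\label{s3}

Let $\Lambda$ and $\Delta$ be diagonal $r\times r$ matrices. Let $v(z)$ and
$w(z)$ be columns of $r$ polynomials of degree at most $m$. All our examples
come from functions of the form
\begin{equation}\label{model}
  X(z)=(z-\Lambda)^{-1}\bigl(\Delta+v(z)w(z)^T\bigr)(z-\Lambda)^{-1}.
\end{equation}
The next lemma combines the usual state space realisation of a product
\cite{bgk} with a graded scaling like that of Demmel's matrix \cite{dem}. What
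matters is that the order needed grows like $r+m$, and not like $rm$.

\begin{lemma}\label{real}
Let $n\ge2r+2m$, let $K\subset\C\setminus\spe\Lambda$ be compact and let
$\theta>0$. There is a unitary matrix $U$ with the following property. For
every sufficiently large $t$ there exists $A\in\C^{n\times n}$, with no
eigenvalue in $K$, such that
\[
  t^{-2}\,U(z-A)^{-1}U^T-\diag[X(z),0]
\]
and its first two derivatives have norm less than $\theta$ on $K$. If $v=w$,
then $A$ can be taken symmetric.
\end{lemma}

\begin{proof}
Suppose first that $n=2r+2m$. Let $E$ be the upper Jordan block of order $m$
with eigenvalue $\beta>0$, and let $e$ be the last coordinate vector of
$\C^m$. The entries of $(z-E)^{-1}e$ are $(z-\beta)^{-m},\dots,(z-\beta)^{-1}$.
So there are columns $f,g$ and $r\times m$ matrices $F,G$ with
\[
  v_\beta:=\frac{v(z)}{(1-z/\beta)^m}=f+F(z-E)^{-1}e,\qquad
  w_\beta:=\frac{w(z)}{(1-z/\beta)^m}=g+G(z-E)^{-1}e .
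\]
Put
\begin{equation}\label{T}
  T=\begin{pmatrix}
    \Lambda & tF & tfe^T & t^2(\Delta+fg^T)\\
    0 & E & ee^T & teg^T\\
    0 & 0 & E^T & tG^T\\
    0 & 0 & 0 & \Lambda
  \end{pmatrix},\qquad
  J=\begin{pmatrix}
    0&0&0&I_r\\ 0&0&I_m&0\\ 0&I_m&0&0\\ I_r&0&0&0
  \end{pmatrix}.
\end{equation}
(For $m=0$ the middle rows and columns are absent.) Back substitution shows
that the upper right block of $(z-T)^{-1}$ is $t^2X_\beta(z)$, where
\[
  X_\beta(z)=(z-\Lambda)^{-1}(\Delta+v_\beta w_\beta^T)(z-\Lambda)^{-1},
\]
and that the other blocks are $O(t)$ for fixed $\beta$. Thus
$t^{-2}(z-T)^{-1}J\to\diag[X_\beta,0]$ as $t\to\infty$, while $X_\beta\to X$
as $\beta\to\infty$. For large $\beta$ these are uniform limits of holomorphic
functions on a neighbourhood of $K$, so the derivatives converge too. We fix a
large $\beta$ and then take $t$ large. If $n>2r+2m$, replace $T$ by
$\diag[T,\beta I]$ and $J$ by $\diag[J,I]$.

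The matrix $J$ is real, symmetric and orthogonal, so $J=UU^T$ for a unitary
$U$. Let $A=U^*TU$. Then $U(z-A)^{-1}U^T=(z-T)^{-1}J$. If $v=w$, then $f=g$ and
$F=G$, so $TJ$ is symmetric. Hence so is $A=U^*(TJ)\bar U$.
\end{proof}

The factor $m^2$ in our bounds comes from the following form of an example of
Wilmshurst \cite{wil}. Orevkov and Pakovich \cite{op} use similar pencils of
lines to produce lemniscates with many intersections.

\begin{example}\label{wilm}
Let $c\ne c'$, and suppose that $\arg(c'-c)$ is not a rational multiple of
$\pi$. Put
\[
  h^{(m)}_{c,c'}(z)=\re\,(z-c)^m+i\im\,(z-c')^m .
\]
The real part vanishes on the $m$ lines through $c$ with directions
$(j+\frac12)\pi/m$. The imaginary part vanishes on the $m$ lines through $c'$
with directions $j\pi/m$. No line of either pencil is parallel to a line of
the other, or passes through its centre. So $h^{(m)}_{c,c'}$ has exactly $m^2$
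zeros, and each is \emph{simple}, meaning that the real Jacobian is
invertible there. If $c'\to c$ along a fixed direction, all the zeros tend to
$c$. \eoe
\end{example}

\section{The number of stationary points}\label{s4}

\begin{theorem}\label{stat}
Let $k,m\ge2$ and $n\ge2k+2m+2$. There is a non-empty open set in
$\C^{n\times n}$ whose generic members have the following properties.
\begin{itemize}
\item[(i)] There is one block and there are no fault points.
\item[(ii)] The resolvent norm has at least $k(m^2-1)$ strict local minima.
\item[(iii)] There are at least $k(m^2-1)+n-1$ stationary points.
\item[(iv)] The topological type of $\spe_\delta A$ changes at least
$2k(m^2-1)+n-1$ times.
\end{itemize}
For $m=\lfloor n/3\rfloor$ and $k=\lfloor n/6\rfloor-1$ we have
$k(m^2-1)=n^3/54-O(n^2)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{gen} and Corollary~\ref{morse}, it suffices to find one matrix
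whose resolvent norm has $k(m^2-1)$ disjoint wells. We first produce these
wells for the largest eigenvalue of a hermitian matrix, by placing copies of
Example~\ref{wilm} at $k$ different scales.

Translate the function of Example~\ref{wilm} so that one of its zeros is the
origin. Choose disjoint closed discs $D_1,\dots,D_{m^2-1}$, centred at the
other zeros and not containing $0$. Multiply the function by a positive
constant, so that the result $h$ satisfies $|h|\ge2$ on every $\partial D_l$.
For $0<\eps<1$ and $j=1,\dots,k$, let
\[
  \rho_j=\eps^{(2m+1)j},\qquad h_j(z)=\sqrt{\rho_j}\;h(z/\eps^j).
\]
Let $\mu(z)$ be the largest eigenvalue of
\[
  H(z)=\begin{pmatrix}
    -1&\bar h_1&\cdots&\bar h_k\\
    h_1&-\rho_1&&\\
    \vdots&&\ddots&\\
    h_k&&&-\rho_k
  \end{pmatrix}.
\]
The lower $k\times k$ block of $\rho_jI-H$ is positive definite. So
$\rho_j-\mu(z)$ has the sign of the Schur complement of that block. At
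$z=\eps^j\zeta$ this complement equals
\begin{equation}\label{schur}
  1+\rho_j-\sum_{i=1}^k\frac{\rho_i}{\rho_i+\rho_j}\,
  |h(\eps^{j-i}\zeta)|^2 .
\end{equation}
Let $\zeta$ range over a bounded set. The terms with $i<j$ are $O(\eps^2)$,
because $h(0)=0$. Since $h$ has degree $m$, a term with $i>j$ is
\[
  O\bigl(\eps^{(2m+1)(i-j)}\eps^{-2m(i-j)}\bigr)=O(\eps).
\]
Thus \eqref{schur} equals $1-\frac12|h(\zeta)|^2+O(\eps)$. For small $\eps$ it
follows that $\mu<\rho_j$ at the centre of $\eps^jD_l$, and that $\mu>\rho_j$
on its boundary. The $k(m^2-1)$ discs $\eps^jD_l$ are also disjoint for small
$\eps$. Fix such an $\eps$. These discs are then wells of $\mu$. Let $K$ be
their union.

We now transfer the wells to a resolvent. The identity
$\re a+i\im b=\frac12(a+b)+\frac12\overline{(a-b)}$ shows that
\[
  (h_1,\dots,h_k)^T=\tfrac12(\varphi+\bar\psi),
\]
where $\varphi,\psi$ are columns of polynomials in $z$ of degree at most $m$.
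For $\eta>0$ put
\[
  \Delta=\diag[-\eta,\,1-\eta\rho_1,\dots,1-\eta\rho_k],\qquad
  v=\begin{pmatrix}1\\ \eta\varphi\end{pmatrix},\qquad
  w=\begin{pmatrix}1\\ \eta\psi\end{pmatrix},
\]
and $Q=\Delta+vw^T$. Uniformly on $K$,
\[
  Q=I+\eta\begin{pmatrix}-1&\psi^T\\
  \varphi&-\diag[\rho_1,\dots,\rho_k]\end{pmatrix}+O(\eta^2).
\]
Hence $Q^*Q=I+2\eta H+O(\eta^2)$ and $\|Q\|=1+\eta\mu+O(\eta^2)$. Fix $\eta$ so
small that all our discs are wells of $\|Q\|$.

Take $r=k+1$ and $\Lambda=\tau I$ in \eqref{model}. As $\tau\to\infty$,
$\tau^2X=(1-z/\tau)^{-2}Q$ tends to $Q$ uniformly on $K$. For large $\tau$ the
discs are therefore wells of $\|X\|$. Lemma~\ref{real} now gives an
$n\times n$ matrix $A$ for which they are wells of $\|(z-A)^{-1}\|$.
\end{proof}

The wells do not depend on having many eigenvalues, or complex entries.

\begin{corollary}\label{nil}
Let $k,m\ge2$ and $n\ge2k+2m+2$. There is a real nilpotent $n\times n$ matrix
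whose resolvent norm has $km(m-1)$ disjoint wells.
\end{corollary}

\begin{proof}
Start the last proof from $\re z^m+i\im\,(z-1)^m$. This function vanishes at
$0$ and at exactly $m(m-1)$ other points, and the resulting $v,w$ have real
coefficients. Take $\tau=\beta$. We still have $\beta^2X_\beta\to Q$ on $K$ as
$\beta\to\infty$. So for large $\beta$, and then large $t$, the resolvent norm
of the matrix $T$ in \eqref{T}, enlarged by $\beta I$ if necessary, has the
required wells. The matrix $T-\beta I$ is real and nilpotent.
\end{proof}

\section{The number of fault points}\label{s5}

By Lemma~\ref{gen}, an arbitrarily small perturbation can remove all the fault
points of a block. For complex symmetric matrices, however, the coincidence of
two singular values has codimension two (see \cite{dpp}), and so it can be
stable. We need the following form of this fact.

Let $Y$ be complex symmetric with singular values
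$\sigma_1\ge\sigma_2\ge\cdots$. The real-linear map $\xi\mapsto Y\bar\xi$ has
the real symmetric matrix
\[
  \widehat Y=\begin{pmatrix}\re Y&\im Y\\ \im Y&-\re Y\end{pmatrix},
\]
where real and imaginary parts are taken entrywise. A unitary congruence
$Y\mapsto UYU^T$ acts on $\widehat Y$ as an orthogonal similarity. By the
Takagi factorisation, the eigenvalues of $\widehat Y$ are $\pm\sigma_j$.

Near a matrix with $\sigma_2>\sigma_3$, choose a smooth orthonormal basis of
the spectral subspace of $\widehat Y$ belonging to $\sigma_1,\sigma_2$. In this
basis $\widehat Y$ restricts to
\begin{equation}\label{two}
  \begin{pmatrix}\nu+\re\gamma&\im\gamma\\ \im\gamma&\nu-\re\gamma\end{pmatrix},
  \qquad\text{so that}\qquad \sigma_{1,2}=\nu\pm|\gamma| .
\end{equation}
Here $\nu\in\R$ and $\gamma\in\C$ depend smoothly on $Y$.

\begin{definition}
Let $Y(z)$ be a smooth family of complex symmetric matrices with
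$\sigma_2>\sigma_3$ at $z_0$. We call $z_0$ a \emph{corner point} of $Y$ if it
is a simple zero of $z\mapsto\gamma(Y(z))$, and if
$|\partial_\xi\nu|>|\partial_\xi\gamma|$ at $z_0$ for some direction $\xi$.
\end{definition}

A change of basis replaces $\gamma$ by a unimodular multiple of $\gamma$ or
$\bar\gamma$. So the definition does not depend on the basis, and it is
invariant under smooth unitary congruences.

\begin{lemma}\label{corner}
Corner points persist under symmetric perturbations of $Y$ which are small in
$C^2$. If $A$ is symmetric and $z_0$ is a corner point of $(z-A)^{-1}$, then
$z_0$ is an isolated fault point, and $\spe_\delta A$ has a re-entrant corner
at $z_0$ for $\delta=s_n(z_0)$.
\end{lemma}

\begin{proof}
Simple zeros persist by the implicit function theorem, and the remaining
conditions are open. For the second claim, use $\gamma=\varrho e^{i\vartheta}$
as a local coordinate. By \eqref{two}, the only nearby fault point is
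$\varrho=0$. Moreover
\[
  \frac{\sigma_1-\sigma_1(z_0)}{\varrho}
  =1+\kappa\cos(\vartheta-\vartheta_0)+O(\varrho),\qquad \kappa>1 .
\]
The right side is smooth in $(\varrho,\vartheta)$ and has two simple zeros in
$\vartheta$ when $\varrho=0$. So the set $\{\sigma_1<\sigma_1(z_0)\}$, which is
the complement of $\spe_\delta A$, is locally a curvilinear sector with angle
strictly between $0$ and $\pi$.
\end{proof}

The next two constructions use the same data. Choose distinct points
$\alpha_1,\dots,\alpha_k\in\C$. For each $j$ choose an open disc $\Omega_j$ on
whose closure
\[
  0<|z-\alpha_j|<|z-\alpha_i|\qquad\text{for all } i\ne j .
\]
By Example~\ref{wilm}, we can choose $c_j,c_j'$ so that all the zeros of
$h^{(m)}_{c_j,c_j'}$, $h^{(m)}_{c_j',c_j}$ and $h^{(2m)}_{c_j,c_j'}$ lie in
$\Omega_j$. Put
\[
  a_j=(z-c_j)^m,\qquad b_j=(z-c_j')^m,\qquad d_j=|z-\alpha_j|^{-2}.
\]
Note that $\nabla d_j\ne0$ on $\Omega_j$.

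\begin{theorem}\label{ess}
Let $k,m\ge2$ and $n\ge4k+2m$. There is a non-empty open subset of the complex
symmetric $n\times n$ matrices in which almost every member has simple
eigenvalues, one block and a finite fault set with at least $2km^2$ points.
All the fault points are essential, and at least $2km^2$ of them are re-entrant
corners of pseudospectra.

For $m=\lfloor n/3\rfloor$ and $k=\lfloor n/12\rfloor$ we have
$2km^2=n^3/54-O(n^2)$.
\end{theorem}

\begin{proof}
In \eqref{model} take $r=2k$, $\Delta=I$ and
\[
  \Lambda=\diag[\alpha_1I_2,\dots,\alpha_kI_2],\qquad
  v=w=\sqrt\eps\,e^{-i\pi/4}q,\qquad q=(a_1,ib_1,\dots,a_k,ib_k)^T .
\]
Let $R(z)$ be the diagonal matrix whose entries are the moduli of those of
$(z-\Lambda)^{-1}$. On $\Omega_j$, a smooth diagonal unitary congruence takes
$X$ to
\[
  Y_\eps=R\,(I-i\eps\,qq^T)\,R .
\]
The largest eigenvalue of $\widehat Y_0=\diag[R^2,-R^2]$ is $d_j$. Its
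eigenspace is spanned by the coordinate vectors with indices $2j-1$ and $2j$.
Extend these to an orthonormal basis of the corresponding spectral subspace of
$\widehat Y_\eps$, smoothly in $(z,\eps)$. The unperturbed restriction is
scalar, so the variation of the basis does not contribute to first order.
Therefore the matrix \eqref{two} is
\[
  d_jI_2+\eps d_j
  \begin{pmatrix}\im a_j^2&\re a_jb_j\\ \re a_jb_j&-\im b_j^2\end{pmatrix}
  +O(\eps^2).
\]
It follows that $\gamma/\eps$ extends smoothly to $\eps=0$, where it equals
\[
  d_j\Bigl(\tfrac12\im(a_j^2+b_j^2)+i\re a_jb_j\Bigr)
  =d_j\,(\re a_j-i\im b_j)(\im a_j+i\re b_j).
\]
The last two factors are the conjugate of $h^{(m)}_{c_j,c_j'}$ and $i$ times
the conjugate of $h^{(m)}_{c_j',c_j}$. Each has $m^2$ simple zeros in
$\Omega_j$. They have no common zero, since $a_j$ and $b_j$ have none.

For small $\eps>0$, then, $\gamma$ has at least $2m^2$ simple zeros in
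$\Omega_j$. At these zeros the derivative of $\gamma$ is $O(\eps)$, while
$\nabla\nu=\nabla d_j+O(\eps)$. So they are corner points. Fixing $\eps$, we
obtain $2km^2$ corner points of $X$, and hence of $\diag[X,0]$.

By Lemmas~\ref{real} and~\ref{corner}, there is a symmetric $n\times n$ matrix
whose resolvent has $2km^2$ corner points, and the same holds for all nearby
symmetric matrices. By Lemma~\ref{gen}, almost all of these have simple
eigenvalues, a finite fault set and one block. When there is only one block,
every fault point is essential.
\end{proof}

Regular fault points normally fill curves, so we count the points where these
curves branch.

\begin{theorem}\label{reg}
Let $k,m\ge2$ and $n\ge6k+4m$. There is an $n\times n$ matrix with simple
eigenvalues, three blocks, no essential fault points and at least $4km^2$
isolated triple points. Each of these $4km^2$ points lies on a pseudospectral
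boundary and is the common end of three arcs of regular fault points.

For $m=\lfloor n/6\rfloor$ and $k=\lfloor n/18\rfloor$ we have
$4km^2=n^3/162-O(n^2)$.
\end{theorem}

\begin{proof}
Take $r=k$, $\Delta=I$ and $\Lambda=\diag[\alpha_1,\dots,\alpha_k]$. Let
$X_0,X_1,X_2$ be the functions \eqref{model} with $v=w$ equal to
\[
  0,\qquad \sqrt\eps\,(a_1,\dots,a_k)^T,\qquad
  \sqrt\eps\,e^{-i\pi/4}(b_1,\dots,b_k)^T,
\]
respectively. For small $\eps$ their largest singular values are simple on
$\Omega_j$, and hence smooth in $(z,\eps)$. First order perturbation, as in
the previous proof, gives $\|X_0\|=d_j$ and
\[
  \|X_1\|=d_j(1+\eps\re a_j^2)+O(\eps^2),\qquad
  \|X_2\|=d_j(1+\eps\im b_j^2)+O(\eps^2).
\]
Consequently
\[
  \Gamma:=(\|X_1\|-\|X_0\|)+i(\|X_2\|-\|X_0\|)
  =\eps d_j\,h^{(2m)}_{c_j,c_j'}+O(\eps^2).
\]
Fix $\eps$ small. Then $\Gamma$ has $4m^2$ simple zeros in each $\Omega_j$, at
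which all three norms have negative derivative in the direction
$-\nabla d_j$.

Apply Lemma~\ref{real} to the three functions with the same $t$, using degree
$0$ for $X_0$. We obtain matrices $B_0,B_1,B_2$ of orders $2k$, $2k+2m$ and
$n-4k-2m$. The properties just established persist when $\|X_i\|$ is replaced
by $f_i=t^{-2}\|(z-B_i)^{-1}\|$. They persist again under a small perturbation
which makes the $B_i$ generic, with disjoint spectra.

By Lemma~\ref{gen}, the blocks of $A=\diag[B_0,B_1,B_2]$ are the $B_i$. Their
fault sets are empty, so $A$ has no essential fault points, and $\F_A$ is the
set where $\max(f_0,f_1,f_2)$ is attained at least twice. Near each of our
zeros, $(f_1-f_0,f_2-f_0)$ is a system of coordinates. In it $\F_A$ consists of
three rays, and the origin is the only triple point. The three functions $f_i$
decrease in a common direction, so this point lies on a boundary.
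\end{proof}

The triple points just constructed are transversal intersections of the three
surfaces $p=0$ of the blocks. When $n=6k+4m$, B\'ezout's theorem allows at most
$8k(k+m)^2$ such intersections. So for $k=o(m)$ the construction attains
asymptotically half of that bound.

We can also prescribe the whole block structure of the Schur form.

\begin{corollary}\label{blocks}
There is an absolute constant $C$ with the following property. Among matrices
with simple eigenvalues and blocks of given orders $n_1,\dots,n_l$, the largest
number $N$ of isolated stationary points satisfies
\[
  \sum_{i=1}^l\Bigl(\frac{n_i^3}{54}-Cn_i^2\Bigr)\le N\le4\sum_{i=1}^l n_i^3 .
\]
\end{corollary}

\begin{proof}
Near a critical point of $A$, the value $s_n$ is attained by just one block.
So Theorem~\ref{upper}, applied to each block, gives the upper bound. For the
lower bound, choose generic blocks, using Theorem~\ref{stat} whenever $n_i$ is
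large enough. Add to them widely separated multiples of the identity. Near the
stationary points of one block, the singular values of all the others are then
as large as we wish. These points are therefore isolated stationary points of
the direct sum.
\end{proof}

The constants above are unlikely to be the best ones. If $M(n)$ is the largest
number of strict local minima of the resolvent norm of an $n\times n$ matrix,
we have shown that
\[
  \frac{n^3}{54}-O(n^2)\le M(n)\le\frac{n^3}{2},
\]
and we do not know whether $M(n)/n^3$ converges. Our matrices are very far
from normal, and the wells of Theorem~\ref{stat} lie at widely separated
scales. It remains open how many singular points can be told apart at a fixed
numerical precision.

\end{document}
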